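# On Nash Equilibria in Multi-Objective Team Games With Blended Optimisation Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective normal-form games in which all players receive the same payoff vector and share one continuous, monotone utility function. The players differ only in their criterion: some maximise expected utility, and the others maximise the utility of the expected payoff. Such a team has a Nash equilibrium whenever everyone uses the same criterion. Arguments of Röpke et al. also give an equilibrium for every blend of criteria if the utility function is quasiconcave or quasiconvex. We prove the converse for utility functions on $\mathbb R^d$: every other continuous monotone function admits a two-player team game without a blended equilibrium. On a general open box, the exact condition is quasiconcavity below some utility level and quasiconvexity above it. Secondly, for one explicit utility function with three objectives, the blends that have an equilibrium can form any family containing the two homogeneous ones. Finally, we classify two-player blended team games for each fixed continuous monotone utility function. Either the best cell is always an equilibrium, or equilibria always exist but are PPAD-hard to find, or existence is NP-hard to decide.

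**Keywords:** Multi-objective games · Nash equilibria · Blended settings · Team games

## 1 Introduction

Games with identical interests are among the simplest models of interaction. A joint strategy that is best for the team is stable, since nobody can improve on it [4]. With several objectives, however, agreeing on the payoffs and on the utility function does not settle what is best. A player may care about the expected utility of a single play, the Expected Scalarised Returns (ESR) criterion. Alternatively, they may care about the utility of the average payoff, the Scalarised Expected Returns (SER) criterion [2]. As an illustration, take two people who share a ride and trade off speed against cost in the same way. One makes the trip once, while the other makes it daily.

Röpke, Roijers, Nowé and Rădulescu [1] defined Nash equilibria for such *blended settings*. Their positive results rest on two opposite hypotheses. Continuous quasiconcave utility functions give a mixed equilibrium by a fixed-point argument. Quasiconvex utility functions make every pure ESR equilibrium an equilibrium of every blend. As future work, they ask which other assumptions on utility functions yield equilibria, whether restricted payoffs allow weaker assumptions, and what more can be guaranteed in blended settings.

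We study these questions for teams, where the payoff vector and the utility function are both shared. This appears to be a very favourable case, as homogeneous teams need no convexity assumption at all. Nevertheless, the two hypotheses of [1] turn out to be essentially the only ones that work. For continuous monotone utility functions on an open box, our contributions are the following:

1. We prove that every team game has an equilibrium in every blend if and only if the utility function is quasiconcave below some level and quasiconvex above it. On $\mathbb R^d$, this means that it is quasiconcave or quasiconvex (Theorem 6 and Corollary 7).
2. We show that for $u(\mathbf p)=\min\{p_1,p_2\}+\max\{p_3,0\}$, existence can be prescribed independently for all $2^n-2$ non-homogeneous blends of $n$ players (Theorem 8).
3. We prove hardness for two-player blended teams with any fixed utility function that is not quasiconvex. Finding an equilibrium is PPAD-hard when existence is guaranteed, and deciding existence is NP-hard otherwise (Theorems 9 and 10).

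## 2 Background

### 2.1 Team Games and Blended Settings

Payoff vectors lie in an *open box* $D\subseteq\mathbb R^d$, that is, a product of possibly unbounded open intervals. We use the maximum norm and write $\mathbf 1$ for the all-ones vector. We write $\mathbf x\ll\mathbf y$ if $\mathbf x$ is strictly smaller in every coordinate.

Throughout, a *utility function* $u:D\to\mathbb R$ is continuous and *monotone*, meaning that $\mathbf x\ll\mathbf y$ implies $u(\mathbf x)<u(\mathbf y)$. We do not assume differentiability.

**Definition 1 (Team game).** A team game consists of players $N=\{1,\dots,n\}$, finite action sets $A_i$ and one payoff function $\mathbf p:A_1\times\dots\times A_n\to D$. All players have the same utility function $u$.

Players randomise independently. An ESR player maximises $\mathbb E[u(\mathbf p)]$ and an SER player maximises $u(\mathbb E[\mathbf p])$.

**Definition 2 (Nash equilibrium in a blend [1]).** A blend is a set $J\subseteq N$ of SER players, with the remaining players using ESR. A joint mixed strategy is a Nash equilibrium in this blend if no unilateral deviation increases the deviator's own criterion.

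The *homogeneous* blends $\emptyset$ and $N$ always have an equilibrium, namely a maximiser of the common criterion. In a two-player game, a *blended equilibrium* is an equilibrium in which the row player uses ESR and the column player uses SER.

**Example 1.** Let $u(\mathbf p)=p_1p_2$ on the positive quadrant. An ESR player prefers the payoff $(4,4)$ to an even lottery between $(9,1)$ and $(1,9)$, as $16>9$. An SER player prefers the lottery, as $u(5,5)=25$.

### 2.2 Spliced Utility Functions

A function is quasiconcave if all sets $\{u\ge t\}$ are convex, and quasiconvex if all sets $\{u\le t\}$ are convex. The following class joins the two properties.

**Definition 3 (Spliced utility function).** A utility function is spliced if there is a level $c\in[-\infty,\infty]$ such that $\{u\ge t\}$ is convex for every real $t\le c$ and $\{u\le t\}$ is convex for every real $t\ge c$.

Taking $c=\infty$ gives quasiconcavity, and taking $c=-\infty$ gives quasiconvexity.

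**Example 2.** Let $u(\mathbf p)=\frac{p_1}{1-p_1}\cdot\frac{p_2}{1-p_2}$ on $(0,1)^2$. Its level set at $t>0$ is the graph of
$$p_2=\frac{t(1-p_1)}{t+(1-t)p_1},$$
whose second derivative has the sign of $1-t$. Hence $u$ is spliced with $c=1$, although it is neither quasiconcave nor quasiconvex.

## 3 Existence of Nash Equilibria in Blended Team Games

In this section, we determine which utility functions guarantee an equilibrium in every blend. The guarantee follows by combining the two arguments of [1]. The main work lies in constructing a counterexample for every remaining utility function.

### 3.1 Existence Guarantees for Spliced Utility Functions

**Theorem 1.** *Consider a team game with a spliced utility function. Every blend has a Nash equilibrium. If the utility function is quasiconvex, any action profile of maximal utility is an equilibrium in every blend.*

*Proof.* Let $a^*$ be an action profile of maximal utility $t^*$, and let $K$ be the convex hull of the payoff vectors.

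If $t^*\ge c$, then $\{u\le t^*\}$ is convex and therefore contains $K$. Thus $a^*$ maximises both criteria over all joint strategies. This covers the quasiconvex case.

If $t^*<c$, then $K\subseteq\{u\le c\}$, because this set is convex. The set $K\cap\{u\ge t\}$ is convex for $t\le c$ and empty for $t>c$, so $u$ is quasiconcave on $K$. Each player now has a compact convex strategy set, and a criterion that is continuous in the joint strategy and quasiconcave in their own. Every such game has an equilibrium by the Debreu–Glicksberg–Fan theorem [5, Theorem 1.2]. ∎

### 3.2 Non-Existence for All Other Utility Functions

If $u$ is not spliced, quasiconcavity fails at some level and quasiconvexity fails at a higher one. The first failure makes an SER player unwilling to mix. The second makes the two criteria disagree, as in Example 1. The difficulty is that these failures may be tiny and far apart, and we know nothing about $u$ between them.

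We will use the disagreement to force the ESR player to randomise uniformly over a long cycle. The high payoffs then become rare, while the randomness remains available at the lower level. This requires three lemmas.

**Lemma 2 (Local witnesses).**

*(a) If $\{u\ge t\}$ is not convex, there is a point $\mathbf z$ with $u(\mathbf z)<t$ and the following property. Every neighbourhood of $\mathbf z$ contains distinct points $\mathbf z_0,\mathbf z_1$ of utility $u(\mathbf z)$ such that $u<u(\mathbf z)$ on the open segment between them.*

*(b) If $\{u\le t\}$ is not convex, there are $\mathbf x^\circ,\mathbf x,\mathbf y_+,\mathbf y_-\in D$ with*
$$\mathbf x^\circ\ll\mathbf x\ll\tfrac12(\mathbf y_++\mathbf y_-)\qquad\text{and}\qquad u(\mathbf x)>u(\mathbf x^\circ)=u(\mathbf y_+)=u(\mathbf y_-)>t .$$

*Proof.* (a) Take $\mathbf v_0,\mathbf v_1\in\{u\ge t\}$ whose segment leaves this set. For small $\eta>0$, the arc
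$$\gamma(\theta)=(1-\theta)\mathbf v_0+\theta\mathbf v_1+\eta\theta(1-\theta)\mathbf 1,\qquad\theta\in[0,1],$$
lies in $D$ and also leaves the set. Let $\mathbf z=\gamma(\theta^*)$ minimise $u$ on the arc. Then $u(\mathbf z)<t$ and $0<\theta^*<1$.

For small $\delta>0$, the points $\gamma(\theta^*\pm\delta)$ have utility at least $u(\mathbf z)$. Their midpoint is $\mathbf z-\eta\delta^2\mathbf 1$, which has smaller utility. Move from this midpoint towards each of the two points until the utility first equals $u(\mathbf z)$. This gives $\mathbf z_0$ and $\mathbf z_1$, which tend to $\mathbf z$ as $\delta\to0$.

(b) Apply (a) to $\mathbf v\mapsto-u(-\mathbf v)$. We obtain a point $\mathbf y$ with $u(\mathbf y)>t$. Arbitrarily close to it lie points $\mathbf y_\pm$ of utility $u(\mathbf y)$ whose midpoint $\mathbf m$ has larger utility.

Choose $\delta$ so that the closed ball of radius $2\delta$ around $\mathbf y$ lies in $D$, and take $\|\mathbf y_\pm-\mathbf y\|<\delta$. Then $\mathbf m-\delta\mathbf 1\ll\mathbf y_+$, so $u(\mathbf m-r\mathbf 1)=u(\mathbf y)$ for some $r\in(0,\delta)$. Set $\mathbf x^\circ=\mathbf m-r\mathbf 1$ and $\mathbf x=\mathbf m-\frac r2\mathbf 1$. ∎

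The next lemma is the weighting argument of Shapley and Rigby [6]. A *weight vector* is a non-negative vector $\boldsymbol\lambda$ whose entries sum to one. Note that $\mathbf x\ll\mathbf y$ implies $\boldsymbol\lambda\cdot\mathbf x<\boldsymbol\lambda\cdot\mathbf y$.

**Lemma 3 (Supporting weights).** *If an SER player plays a best response, there is a weight vector $\boldsymbol\lambda$ such that each action in its support maximises $\boldsymbol\lambda\cdot\mathbb E[\mathbf p]$ against the other players' strategies.*

*Proof.* Let $\mathbf v$ be the expected payoff. By monotonicity, the polytope of expected payoffs available to the player is disjoint from the open convex set $\{\mathbf w:\mathbf w\gg\mathbf v\}$. Separating the two gives a weight vector that is maximised over the polytope at $\mathbf v$. As $\mathbf v$ is an average over the actions in the support, each of them attains this maximum. ∎

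We have no control over $\boldsymbol\lambda$. It is therefore important that the third lemma makes no assumption on the signs of its coefficients.

**Lemma 4 (Uniformity on a cycle).** *Let $\alpha<\beta$, let $\pi$ be a probability distribution on $\mathbb Z_M$, and put $c_k=\alpha\pi_k+\beta\pi_{k-1}$. If $c_k$ is maximal for every $k$ with $\pi_k>0$, then $\pi$ is uniform.*

*Proof.* Suppose first that $\alpha\le0\le\beta$. If $k$ maximises $\pi$, the inequality $c_{k+1}\le c_k$ reads
$$\beta(\pi_k-\pi_{k-1})\le\alpha(\pi_k-\pi_{k+1}).$$
The left side is non-negative and the right side is non-positive, so both vanish. If $\beta>0$, then $k-1$ also maximises $\pi$. Otherwise $\alpha<0$, and $k+1$ does. Going around the cycle shows that $\pi$ is uniform.

In the remaining cases $0<\alpha<\beta$ or $\alpha<\beta<0$. Suppose that $\pi$ has a zero.

- If $0<\alpha<\beta$, choose $k$ with $\pi_{k-1}=0<\pi_k$. Then $c_k=\alpha\pi_k<\beta\pi_k\le c_{k+1}$.
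- If $\alpha<\beta<0$, choose $k$ with $\pi_k>0=\pi_{k+1}$. Then $c_k\le\alpha\pi_k<\beta\pi_k=c_{k+1}$.

Both contradict the hypothesis. Hence $\pi$ has full support and every $c_k$ equals the average $(\alpha+\beta)/M$. The numbers $e_k=\pi_k-1/M$ satisfy $\alpha e_k=-\beta e_{k-1}$, so $|\alpha|\max_k|e_k|=|\beta|\max_k|e_k|$. Since $|\alpha|\ne|\beta|$, all $e_k$ vanish. ∎

We can now show that a blended team is able to simulate two players with unrelated payoffs. An *auxiliary game* $(R,\mathbf P)$ has finite action sets $A,B$ and payoff functions $R:A\times B\to[0,1]$ and $\mathbf P:A\times B\to D$. Its row player maximises $\mathbb E[R]$ and its column player maximises $u(\mathbb E[\mathbf P])$. In an $\varepsilon$-equilibrium, no deviation gains more than $\varepsilon$.

**Theorem 5.** *Suppose that $\{u\le t\}$ is not convex and $u(\mathbf z)<t$. Then $\mathbf z$ has a neighbourhood $U$ with the following property. Let $(R,\mathbf P)$ be an auxiliary game in which each $\mathbf P(a,b)$ is a rational convex combination of points of $U$ with utility $u(\mathbf z)$. For every $\varepsilon>0$ there is a two-player team game, with actions labelled by $A$ and $B$, in which every blended equilibrium induces an $\varepsilon$-equilibrium of $(R,\mathbf P)$ on the labels.*

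*Proof.* Take $\mathbf x,\mathbf y_\pm$ from Lemma 2(b), so that $u(\mathbf x)>u(\mathbf y_\pm)>u(\mathbf z)$. Let $U$ be an open ball around $\mathbf z$. Choose it so small that the closures of $U$, $U+\mathbf x-\mathbf z$ and $U+\mathbf y_\pm-\mathbf z$ lie in $D$, and
$$u(\mathbf w+\mathbf x-\mathbf z)>u(\mathbf w'+\mathbf y_\pm-\mathbf z)>u(\mathbf w'')\qquad\text{for all }\mathbf w,\mathbf w',\mathbf w''\in U.\tag{1}$$
Let $K$ be the convex hull of these four closures. Write $\Delta$ for its diameter and put $H=\max_Ku-\min_Ku$.

Given $(R,\mathbf P)$ and $\varepsilon$, let $W\subset U$ be the finite set of points used in the convex combinations. We choose three parameters in order.

- Choose $\delta>0$ such that $W+\delta\mathbf 1\subset U$, and such that points of $K$ within distance $2\delta$ differ in utility by at most $\varepsilon/2$.
- Choose $\eta>0$ such that $u(\mathbf w+\delta\mathbf 1)\ge u(\mathbf z)+\eta$ for all $\mathbf w\in W$.
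- Choose a common denominator $M\ge3$ of the convex combinations with $2\Delta/M\le\delta$ and $4H/M\le\eta\varepsilon$.

For each $(a,b)$, list $M$ points of $W$, with repetition, whose average is $\mathbf P(a,b)$. Raise each of them in direction $\mathbf 1$, by at most $\delta$, to obtain points $\mathbf w(a,b,k)\in U$ with
$$u(\mathbf w(a,b,k))=u(\mathbf z)+\eta R(a,b)\qquad\text{for all }k\in\mathbb Z_M.\tag{2}$$

In the team game, the row player chooses a label $a\in A$ and a position $k\in\mathbb Z_M$. The column player chooses a label $b\in B$, a function $f:A\to\mathbb Z_M$ and a sign $\sigma$. The payoff is
$$\mathbf w(a,b,k)+\begin{cases}\mathbf x-\mathbf z&\text{if }f(a)=k\quad\text{(a high cell)},\\ \mathbf y_\sigma-\mathbf z&\text{if }f(a)=k+1\quad\text{(a medium cell)},\\ \mathbf 0&\text{otherwise}\quad\text{(a low cell)}.\end{cases}$$
By (1), high cells have larger utility than medium cells, which have larger utility than low cells. By (2), the utility of a low cell does not depend on $k$.

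Consider a blended equilibrium. Let $\rho(a)$ be the probability of label $a$. When $\rho(a)>0$, let $\pi^a$ be the distribution of $k$ given $a$.

*Step 1: if $(a,k)$ is in the row player's support, then $\Pr[f(a)=k]>0$.* Suppose that this probability is zero. If $\Pr[f(a)=k+1]>0$, switch to $(a,k+1)$. This turns a medium cell into a high cell when $f(a)=k+1$, and a low cell into a medium cell when $f(a)=k+2$. In all other cases that occur, the utility is unchanged. The switch is thus strictly profitable.

If $\Pr[f(a)=k+1]=0$ as well, then $(a,k)$ always gives a low cell. Any $(a,k')$ with $\Pr[f(a)=k']>0$ is then strictly better.

*Step 2: each $\pi^a$ is uniform.* Take $\boldsymbol\lambda$ from Lemma 3 for the column player, and put
$$\alpha=\boldsymbol\lambda\cdot(\mathbf x-\mathbf z),\qquad\beta_\sigma=\boldsymbol\lambda\cdot(\mathbf y_\sigma-\mathbf z),\qquad\beta=\max\{\beta_+,\beta_-\}.$$
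Since $\mathbf x\ll\frac12(\mathbf y_++\mathbf y_-)$, we have $\alpha<\beta$. The weighted expected payoff of $(b,f,\sigma)$ is a term depending only on $b$, plus
$$\sum_{a:\rho(a)>0}\rho(a)\left(\alpha\,\pi^a_{f(a)}+\beta_\sigma\,\pi^a_{f(a)-1}\right).$$
An action in the column player's support maximises this total, and still does so after its sign is replaced by one with $\beta_\sigma=\beta$. The values of $f$ can be chosen separately, so $f(a)$ maximises $\alpha\pi^a_k+\beta\pi^a_{k-1}$ over $k$. By Step 1, every $k$ with $\pi^a_k>0$ is such a maximiser. Lemma 4 now applies.

*Step 3: the labels form an $\varepsilon$-equilibrium.* Take any joint strategy in which $k$ is uniform given $a$. The cell is high or medium with probability exactly $2/M$. Therefore
$$\big|\mathbb E[u(\mathbf p)]-u(\mathbf z)-\eta\,\mathbb E[R]\big|\le\frac{2H}M\le\frac{\eta\varepsilon}2,\qquad\big\|\mathbb E[\mathbf p]-\mathbb E[\mathbf P]\big\|\le\delta+\frac{2\Delta}M\le2\delta .$$
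The second bound gives $|u(\mathbb E[\mathbf p])-u(\mathbb E[\mathbf P])|\le\varepsilon/2$.

By Step 2, these bounds hold at the equilibrium and after any deviation of the column player. They also hold when the row player deviates to any distribution of labels with a uniform position. A gain of more than $\varepsilon$ in $(R,\mathbf P)$ would therefore give a profitable deviation in the team game. ∎

Intuitively, the row player wants to share the column player's position, while the column player prefers being one step ahead to sharing it. This chase resembles Shapley's cyclic game [7], but here it arises between players who agree on the value of every cell. It remains to simulate a game of hide-and-seek in which the hider refuses to mix, an obstruction that goes back to Crawford [8].

**Theorem 6.** *Consider a continuous monotone utility function $u$ on an open box. The following statements are equivalent.*

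1. *The function $u$ is spliced.*
2. *Every team game with utility function $u$ has a Nash equilibrium in every blend.*
3. *Every two-player team game with utility function $u$ has a blended equilibrium.*

*Proof.* Theorem 1 shows that statement 1 implies statement 2, which contains statement 3. Suppose that $u$ is not spliced.

Let $c$ be the infimum of the levels $t$ for which $\{u\ge t\}$ is not convex, with $\inf\emptyset=\infty$. The sets $\{u\ge t\}$ are convex for $t<c$, and for $t=c$ by intersection. If $\{u\le t\}$ were convex for all $t>c$, the same would hold for $t=c$, and $u$ would be spliced. Hence there are $t_1<t_2$ such that neither $\{u\ge t_1\}$ nor $\{u\le t_2\}$ is convex.

Take $\mathbf z$ from Lemma 2(a) at level $t_1$, and $U$ from Theorem 5 at level $t_2$. Then take $\mathbf z_0,\mathbf z_1\in U$ as in Lemma 2(a), and write $\mathbf z_\theta=(1-\theta)\mathbf z_0+\theta\mathbf z_1$. By continuity, there is a rational $\kappa\in(0,\frac14)$ with
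$$\min_{\theta\in[0,\kappa]}u(\mathbf z_\theta)>\max_{\theta\in[1/4,\,3/4]}u(\mathbf z_\theta).\tag{3}$$
The auxiliary game in Figure 1 satisfies the hypothesis of Theorem 5.

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | $1;\ \mathbf z_\kappa$ | $0;\ \mathbf z_1$ |
| $a=1$ | $0;\ \mathbf z_0$ | $1;\ \mathbf z_{1-\kappa}$ |

*Figure 1: An auxiliary game without an equilibrium. Each cell shows $R(a,b);\ \mathbf P(a,b)$.*

Let $\rho=\Pr[a=1]$ and $\chi=\Pr[b=1]$. Then $\mathbb E[\mathbf P]=\mathbf z_\theta$ with $\theta=(1-\chi)(1-\rho)\kappa+\chi(1-\rho\kappa)$. No pair $(\rho,\chi)$ is an equilibrium:

- If $\chi=\frac12$, then $\theta\in[\frac14,\frac34]$. Playing $b=0$ gives $\theta\in[0,\kappa]$, which is better by (3).
- If $\chi<\frac12$, the row player's best response is $\rho=0$, so $0<\theta<1$. Playing $b=1$ gives $\mathbf z_1$, which is better.
- If $\chi>\frac12$, the best response is $\rho=1$, so $0<\theta<1$. Playing $b=0$ gives $\mathbf z_0$, which is better.

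The largest gain from a deviation is continuous and positive on $[0,1]^2$. Hence there is an $\varepsilon>0$ for which this game has no $\varepsilon$-equilibrium. The team game given by Theorem 5 for this $\varepsilon$ has no blended equilibrium. ∎

The same compactness argument applies to the team game itself. Its lack of equilibria therefore survives small perturbations of the payoffs.

When payoffs are unrestricted, functions like the one in Example 2 cannot occur.

**Corollary 7.** *Consider a continuous monotone utility function on $\mathbb R^d$. Every team game has a Nash equilibrium in every blend if and only if the function is quasiconcave or quasiconvex.*

*Proof.* By Theorem 6, it suffices to show that a function $u$ spliced at level $c$ has one of the two properties. If $u\le c$ everywhere, it is quasiconcave. If $u\ge c$ everywhere, it is quasiconvex.

Otherwise, $\{u\ge c\}$ and $\{u\le c\}$ are closed convex sets with non-empty interiors that cover $\mathbb R^d$. Their interiors are disjoint by monotonicity. Separating them shows that they are opposite half-spaces.

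For $t\ge c$, the closed convex set $\{u\le t\}$ contains a half-space, so it is a half-space or $\mathbb R^d$. Thus $\{u>t\}$ is convex for $t\ge c$. By intersection, $\{u\ge t\}$ is convex for $t>c$, and $u$ is quasiconcave. ∎

For example, $p_1^3+p_2^3$ on $\mathbb R^2$ has neither property. Two players who share this function and all their payoffs may thus have no blended equilibrium.

## 4 Equilibrium Relations Between Blends

For quasiconvex utility functions, the pure equilibria of a game are the same in every blend [1]. One might hope that weaker relations hold in general. For instance, existence might depend only on the number of SER players, or be preserved when an SER player switches to ESR. We show that no such relation holds, even in teams.

**Theorem 8.** *Let $u(\mathbf p)=\min\{p_1,p_2\}+\max\{p_3,0\}$ on $\mathbb R^3$, and let $\mathcal F$ be any family of subsets of $N$ containing $\emptyset$ and $N$. There is a team game with eight actions per player in which the blend $J$ has a Nash equilibrium if and only if $J\in\mathcal F$.*

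*Proof.* Player $i$ chooses a report $r_i\in\{0,1\}$, a sign $\sigma_i\in\{\pm1\}$ and a location $b_i\in\{\pm1\}$. Let $T=\{i:r_i=1\}$ and $\sigma=\prod_i\sigma_i$.

If $T\in\mathcal F$, put $b=1$ and $\mu=0$. Otherwise, call $\min T$ the hider and $\min(N\setminus T)$ the seeker. In this case $b$ is the hider's location, and $\mu$ is $1$ if the seeker chooses the same location and $0$ if not. With $h=4|T|-\mu\ge0$, the payoff is
$$\mathbf p=(h-b+2\sigma h,\ \ h-b-2\sigma h,\ \ 2b).$$
The two criteria are then
$$\mathbb E[u(\mathbf p)]=1-\mathbb E[h],\qquad u(\mathbb E[\mathbf p])=\mathbb E[h]-2\,\big|\mathbb E[\sigma h]\big|+\big|\mathbb E[b]\big| .$$
Any player can make $\mathbb E[\sigma h]$ vanish by drawing an independent uniform sign.

Changing a report from $0$ to $1$ raises $h$ by at least $3$ and changes $b$ by at most $2$. In equilibrium, ESR players therefore report $0$. An SER player who reports $0$ with probability $\rho>0$ gains at least $3\rho-2\rho$ by always reporting $1$, keeping their location and drawing an independent uniform sign. Hence $T=J$ almost surely in any equilibrium.

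Suppose that $J\notin\mathcal F$ has an equilibrium. The seeker uses ESR and so maximises $\Pr[\mu=1]$, which gives $\Pr[\mu=1]=(1+|\mathbb E[b]|)/2$. The hider's value is at most
$$4|J|-\tfrac12\big(1+|\mathbb E[b]|\big)+|\mathbb E[b]|\le4|J| .$$
The hider can instead fix a location that the seeker chooses with probability at most $\frac12$, and draw a uniform sign. This yields at least $4|J|+\frac12$, a contradiction.

If $J\in\mathcal F$, let exactly the players in $J$ report $1$, and let all signs be uniform. SER players obtain $4|J|+1$. Their deviations keep $T\subseteq J$, so they yield at most this value. A deviation by an ESR player cannot decrease $h$. This joint strategy is therefore an equilibrium. ∎

Since the homogeneous blends always have equilibria, these are all the possible families. For example, there is a team with an even number of players that has an equilibrium exactly when an even number of them use SER.

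## 5 Algorithmic Implications

The algorithm of [1] finds the pure equilibria of every blend by scanning the scalarised game, provided that utility functions are quasiconvex. We show that two-player blended teams are hard for every other continuous monotone utility function.

In this section, $u$ and a finite set of payoff vectors are fixed. The input is a matrix over this set, so no questions about representing real numbers arise.

Both homogeneous blends are easy in this model. Under ESR, the best cell is an equilibrium. Under SER, applying Carathéodory's theorem to each player in turn gives an optimal joint strategy with at most $d+1$ actions per player. There are finitely many distinct subgames of that size. The supports of an equilibrium can thus be found in polynomial time using a fixed table.

### 5.1 Hardness of Finding an Equilibrium

We reduce from PURE-CIRCUIT, which is PPAD-complete [9, Theorem 2.1]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied:

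- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Theorem 9.** *Consider a utility function that is spliced but not quasiconvex. There are four payoff vectors such that, in two-player team games using only these, finding the row player's support in some blended equilibrium is PPAD-hard.*

*Proof.* Take $\mathbf x^\circ,\mathbf x,\mathbf y_\pm$ from Lemma 2(b). For a weight vector $\boldsymbol\lambda$, put
$$Y=\max_\sigma\boldsymbol\lambda\cdot\mathbf y_\sigma,\qquad\Lambda=\frac{Y-\boldsymbol\lambda\cdot\mathbf x^\circ}{Y-\boldsymbol\lambda\cdot\mathbf x}.$$
Then $Y>\boldsymbol\lambda\cdot\mathbf x>\boldsymbol\lambda\cdot\mathbf x^\circ$, so $\Lambda>1$. By compactness, there is an integer $L$ with $1-1/\Lambda\ge1/L$ for all $\boldsymbol\lambda$.

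Given a loopless directed graph, let the row player choose a vertex $j$, and the column player a vertex $k$ and a sign $\sigma$. The payoff is $\mathbf x$ if $j=k$, $\mathbf x^\circ$ if $j\to k$ is an arc, and $\mathbf y_\sigma$ otherwise.

Let $\pi$ be the row strategy in a blended equilibrium. All cells with $j\ne k$ have the same utility, which is below $u(\mathbf x)$. Hence the row player only uses vertices that the column player uses. Take $\boldsymbol\lambda$ from Lemma 3. With the better sign, vertex $k$ gives the column player the weighted payoff
$$Y-(Y-\boldsymbol\lambda\cdot\mathbf x)\Big(\pi_k+\Lambda\sum_{j\to k}\pi_j\Big).$$
Every $k$ with $\pi_k>0$ therefore minimises the last factor. Its minimum $m$ is thus positive, and $\xi=\pi/m$ satisfies
$$\xi_k=g\Big(\sum_{j\to k}\xi_j\Big)\quad\text{for all }k,\qquad\text{where }g(r)=\max\{0,1-\Lambda r\}.$$
Note that $g(0)=1$ and that $g(r)=0$ for $r\ge1/\Lambda$.

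Assign to vertex $k$ the value $\xi_k$ if $\xi_k\in\{0,1\}$, and $\bot$ otherwise. This assignment can be read from the support of $\pi$, because $\xi_k=1$ exactly when no in-neighbour of $k$ is in the support.

It remains to build the graph from the circuit. For a NOR gate, draw arcs from both inputs to the output. The gate is then satisfied.

For a PURIFY gate with input $j$, draw arcs from $j$ to $L$ new vertices, each of which has $\xi$-value $\nu=g(\xi_j)$. Connect one of them to the first output by a new path of three arcs. Draw arcs from all $L$ of them to a further new vertex, and connect it to the second output by a new path of two arcs. The outputs have $\xi$-values $g^3(\nu)$ and $g^3(L\nu)$, where $g^3$ is the third iterate of $g$.

If $\xi_j=0$, then $\nu=1$ and both outputs are $0$. If $\xi_j=1$, then $\nu=0$ and both are $1$. In general, $L\nu\ge1/\Lambda$ makes the second output $0$. Otherwise $g(\nu)>1-1/L\ge1/\Lambda$, which makes the first output $1$. All gates are therefore satisfied. ∎

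For $u=p_1p_2$, the vectors $(3,3)$, $(4,4)$, $(9,1)$ and $(1,9)$ suffice.

### 5.2 Hardness of Deciding Existence

**Theorem 10.** *Consider a utility function that is not spliced. There is a finite set of payoff vectors such that, in two-player team games using only these, deciding whether a blended equilibrium exists is NP-hard.*

*Proof.* Fix a team game $G$ without a blended equilibrium, using Theorem 6. As $D$ is an open box, there are $\mathbf o$ and $\delta>0$ such that $\mathbf v_2^\pm=\mathbf o\pm\delta\mathbf 1$ lie in $D$ and $\mathbf v_2^+\ll\mathbf p$ for every payoff $\mathbf p$ of $G$. On the segment between these two vectors, choose $\mathbf v_1^\pm$ with
$$u(\mathbf v_1^+)-u(\mathbf o)=u(\mathbf o)-u(\mathbf v_1^-)>0 .$$
Here player $1$ is the row player and player $2$ is the column player.

Take a CNF formula, padded so that the numbers of variables and of clauses are even. We extend $G$, whose actions we call *old*. The *new* rows are the literals, grouped by variable. The *new* columns are the occurrences of literals in clauses, grouped by clause.

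For each player, fix a set $S$ consisting of half of their groups. Their *tests* are $S$, all sets obtained from $S$ by exchanging one group for one outside it, and the complements of these sets. A distribution over the groups gives every test probability at most $\frac12$ if and only if it is uniform. Indeed, the complements force equality in each test, and the exchanges then equate all groups.

For each test of the opponent, a player also receives a *copy* of one fixed old action. The payoffs are as follows.

- Among old actions and copies, the payoff is as in $G$.
- An old action against a new action gives $\mathbf o$.
- A copy of player $i$ against a new action gives $\mathbf v_i^+$ if the group of the new action belongs to the copy's test, and $\mathbf v_i^-$ otherwise.
- Two new actions give $\mathbf o-\delta\mathbf 1$ if their literals contradict each other, and $\mathbf o$ otherwise.

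This game has polynomial size.

Suppose that the formula is satisfiable. Let the row player mix uniformly over the true literals, and the column player over one true occurrence per clause. The payoff is $\mathbf o$ with certainty. Every row has expected utility at most $u(\mathbf o)$, and every column has expected payoff $\mathbf o-r\mathbf 1$ for some $r\ge0$. This is a blended equilibrium.

Conversely, consider a blended equilibrium. Some new action is used, since otherwise merging the copies would give an equilibrium of $G$. Replace this action by an old one. Against a new action that does not contradict it, the payoff is unchanged. Against any other action, every coordinate increases. Under either criterion, the opponent must therefore use only new actions that do not contradict it.

Applying this to both players shows that only new actions are used and that the payoff is $\mathbf o$ with certainty. A test with probability above $\frac12$ would make its copy a profitable deviation. Hence both players use all their groups.

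For each variable, choose a literal in the row player's support and make it true. Each clause has an occurrence in the column player's support. It contradicts none of the chosen literals and is therefore true. The formula is satisfied. ∎

## 6 Related Work

The distinction between ESR and SER is due to Roijers et al. [2]. Rădulescu et al. [3] showed that SER equilibria can fail to exist. Their example has a shared payoff vector, but relies on two different utility functions. The closest work is that of Röpke et al. [1], whose two sufficient conditions we combine in Theorem 1. Unlike them, we assume monotonicity, which our converse results use. Later work relates multi-objective games to continuous games and restores existence by allowing mixtures of mixed strategies [12]. We are not aware of earlier necessary conditions or hardness results for blended teams.

An SER player is a player without expected-utility preferences. Crawford [8] showed that the reluctance of such players to randomise can destroy equilibria. Fiat and Papadimitriou [13] and Mavronicolas and Monien [14] proved that existence is NP-hard to decide for various risk valuations. These works can give each player their own payoffs. In a team, all players assign the same value to every outcome, so any conflict must come from the criteria. Theorem 5 supplies this conflict.

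Our reductions use familiar devices. The row player in Theorem 9 is an imitator in the sense of McLennan and Tourky [10]. In Theorem 10, deviations force a player to spread over all variables, following Conitzer and Sandholm [11].

## 7 Conclusion and Future Work

We determined which continuous monotone utility functions guarantee equilibria for teams with blended criteria. On $\mathbb R^d$, they are exactly the quasiconcave and the quasiconvex functions. Within the continuous monotone class, the hypotheses of [1] therefore cannot be weakened, even when payoffs and utilities are shared. On other open boxes, the only improvement is to splice the two at one level. Among these functions, quasiconvexity also marks the boundary of tractability for two players, unless PPAD has polynomial-time algorithms.

We see two directions for future work. First, Theorem 8 uses one particular utility function, and we do not know whether it holds for every function that is not spliced. Second, the size of the counterexample in Theorem 6 depends on the utility function. It would be interesting to know which additional functions guarantee equilibria when the number of actions is bounded.
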